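# A Short Proof of the Devroye–Wagner Bound for Potential Function Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devroye and Wagner proved that, for a potential function rule with $M$ states, the deleted estimate of the probability of error has mean-square error at most $1/(2n)+c\rho^*(M-1)/\sqrt n$ under every distribution. Here $c<24$ and $\rho^*$ is the ratio between the extreme nonzero values of the potential function. We give a short, self-contained proof that uses only symmetry, independence, and the variance of a sample mean. It yields the stronger bound $4\rho^*/\sqrt n$, which does not depend on $M$.

## I. Introduction

Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\dots$ be independent identically distributed (i.i.d.) pairs in $\mathbb R^d\times\{1,\dots,M\}$, and write $D_n=((X_1,\theta_1),\dots,(X_n,\theta_n))$. A *rule* guesses the *state* $\theta$ by $\hat\theta(n)=g_n(X,D_n)$. Given the sample, it errs with probability

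$$L_n=P[\hat\theta(n)\ne\theta\mid D_n].$$

Let $D_{ni}$ be $D_n$ without its $i$th pair. The *deleted estimate* of $L_n$ is

$$L_n^D=\frac1n\sum_{i=1}^n e_{ni},\qquad e_{ni}=I_{[g_{n-1}(X_i,D_{ni})\ne\theta_i]}.$$

A *potential function rule* is specified by a measurable function $K\ge0$. At the point $x$, state $j$ receives the vote

$$\sum_{i=1}^nK(x,X_i,\theta_i)I_{[\theta_i=j]},$$

and $g_n(x,D_n)$ is the smallest state whose vote is maximal. Let $\rho^*$ be the least $\rho\ge1$ for which all nonzero values of $K$ lie in an interval $[\alpha,\alpha\rho]$ with $\alpha>0$, and let $\rho^*=\infty$ if there is none. The main theorem of Devroye and Wagner [1] states that, for every distribution of $(X,\theta)$,

$$\epsilon^2P[|L_n^D-L_n|\ge\epsilon]\le E(L_n^D-L_n)^2\le\frac1{2n}+\frac{c\rho^*(M-1)}{\sqrt n},\tag{1}$$

where $c<24$ is a constant.

Their proof has two steps. The first bounds the mean-square error in terms of the probability that one more observation changes the decision. It quotes an identity of Rogers and Wagner [2] and rearranges products of error indicators on a sample enlarged by two points. The second bounds that probability by comparing the states in pairs and estimating the chance that a random walk changes sign. This takes the Berry–Esseen inequality when the drift is small, Chebyshev's inequality when it is large, and an average over the number of nonzero steps. The textbook treatment of kernel rules [3, Ch. 24] follows the same plan and also relies on an anticoncentration inequality for sums. Bousquet and Elisseeff [4] extend the first step to general bounded losses.

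We keep the two-step plan of [1] and replace both arguments. For the first step we compare the estimation errors at sample sizes $n$ and $n-1$. This uses the familiar device of subtracting a quantity that does not involve the held-out point (compare the covariance bounds in [5]).

For the second step we observe that, at a fixed $x$, the rule maximizes an empirical mean over the $M$ states, and that a change of decision raises the score of the decision on the new observation by at least $\alpha$. The expected rise is then controlled by the exchange argument that shows consistent empirical risk minimizers to be stable. That argument is not ours; see Mukherjee *et al.* [6] and Shalev-Shwartz *et al.* [7]. Changes of leader have also been bounded through an expected maximum, for independent symmetric random walks, by Devroye, Lugosi, and Neu [8]. We know of no earlier use of these ideas to prove (1). No result from the cited works is assumed in the proof.

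**Theorem:** For every potential function rule, every distribution of $(X,\theta)$, every $n\ge1$, and every $\epsilon>0$,

$$\epsilon^2P[|L_n^D-L_n|\ge\epsilon]\le E(L_n^D-L_n)^2\le\frac{4\rho^*}{\sqrt n}.\tag{2}$$

For $M\ge2$ this implies (1) with $c=4$. For $M=1$ we have $L_n^D=L_n=0$, so (1) holds in that case too.

## II. Proofs

Put

$$\beta_n=P[\hat\theta(n+1)\ne\hat\theta(n)].$$

Call a rule *symmetric* if permuting the sample never alters its decision. Potential function rules are symmetric.

**Lemma 1:** For a symmetric rule and $n\ge3$,

$$E(L_n^D-L_n)^2\le\frac1n+\beta_{n-2}+2\beta_{n-1}.$$

*Proof:* Let $\Delta_n=L_n^D-L_n$. By symmetry $E\{\Delta_ne_{ni}\}$ is the same for all $i$, so

$$E\Delta_n^2=E\{\Delta_n(e_{nn}-L_n)\}=E\{\Delta_n(e_{nn}-L_{n-1})\}+E\{\Delta_n(L_{n-1}-L_n)\}.$$

Given $D_{n-1}$, the factor $e_{nn}-L_{n-1}$ has mean zero and $\Delta_{n-1}$ is constant. We may therefore replace $\Delta_n$ by $\Delta_n-\Delta_{n-1}$ in the first term on the right. Since $|e_{nn}-L_{n-1}|\le1$ and $|\Delta_n|\le1$, this gives

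$$E\Delta_n^2\le E|L_n^D-L_{n-1}^D|+2E|L_n-L_{n-1}|.\tag{3}$$

Two error indicators at the same test pair can differ only if the decisions differ. Hence $E|L_n-L_{n-1}|\le\beta_{n-1}$. Likewise $E|e_{ni}-e_{n-1,i}|\le\beta_{n-2}$ for $i<n$, because $D_{ni}$ consists of the $n-2$ pairs of $D_{n-1,i}$ and one more, all independent of $(X_i,\theta_i)$. The identity

$$L_n^D-L_{n-1}^D=\frac1n\sum_{i=1}^{n-1}(e_{ni}-e_{n-1,i})+\frac1n\,(e_{nn}-L_{n-1}^D)$$

now shows that $E|L_n^D-L_{n-1}^D|\le\beta_{n-2}+1/n$. Substitution in (3) proves the lemma. ∎

**Lemma 2:** For a potential function rule and $n\ge1$,

$$\beta_n\le\rho^*/\sqrt n .$$

*Proof:* We may assume that $\rho^*<\infty$ and, after rescaling, that the nonzero values of $K$ lie in $[1,\rho^*]$. Fix $x$, and define i.i.d. vectors $Y_i\in\mathbb R^M$ by

$$Y_i(j)=K(x,X_i,\theta_i)I_{[\theta_i=j]}.$$

Each has at most one nonzero coordinate, so its Euclidean norm is at most $\rho^*$. Put

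$$V=\frac1n\sum_{i=1}^nY_i,\qquad \mu=EY_1,\qquad J=g_n(x,D_n),\qquad J'=g_{n+1}(x,D_{n+1}).$$

Votes never decrease, and ties are broken in a fixed order. Thus a state can displace $J$ only if its own vote increases. If $J'\ne J$, it follows that $Y_{n+1}(J')\ge1$ and $Y_{n+1}(J)=0$. In all cases, therefore,

$$I_{[J'\ne J]}\le Y_{n+1}(J')-Y_{n+1}(J).\tag{4}$$

Since $J'$ is a symmetric function of the $n+1$ observations, $EY_i(J')$ is the same for all $i\le n+1$. Since $J$ maximizes $V(\cdot)$, we obtain

$$EY_{n+1}(J')=EV(J')\le EV(J).$$

Also $EY_{n+1}(J)=E\mu(J)$, because $J$ is independent of $Y_{n+1}$. Taking expectations in (4),

$$P[J'\ne J]\le E\{V(J)-\mu(J)\}\le E\|V-\mu\|\le\sqrt{\frac{E\|Y_1\|^2-\|\mu\|^2}{n}}\le\frac{\rho^*}{\sqrt n},$$

where the quantity under the large root is $E\|V-\mu\|^2$. Integrating over $x$ with respect to the distribution of $X$ proves the lemma. ∎

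*Proof of Theorem:* The first inequality in (2) is Markov's inequality. The second is trivial for $n\le16$, when $4\rho^*/\sqrt n\ge1$. For $n>16$ the two lemmas give

$$E(L_n^D-L_n)^2\le\frac1n+\frac{3\rho^*}{\sqrt{n-2}}\le\left(\frac14+3\sqrt{\frac87}\right)\frac{\rho^*}{\sqrt n}\le\frac{4\rho^*}{\sqrt n}.\qquad∎$$

## III. Remarks

The order $n^{-1/2}$ cannot be improved. An example in [1], with $\rho^*=1$ and only two states in use, has $|L_n^D-L_n|=1/2$ with probability at least $1/\sqrt{2\pi n}$ for every even $n$. For that rule and those $n$, (2) is therefore sharp up to an absolute constant, whatever the value of $M\ge2$. Like (1), it says nothing when $\rho^*=\infty$.

Although it was not needed above, the sign-change inequality [1, Lemma 2] follows by the same argument. Let $Y_1,Y_2,\dots$ now be i.i.d. real variables with $|Y_i|\in\{0\}\cup[b,1]$, where $b>0$. Define $V$ and $\mu$ as before, and let $J,J'\in\{-1,0,1\}$ be the signs of the $n$th and $(n+1)$th partial sums. Then

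$$bP[J'\ne J]\le E\{(J'-J)Y_{n+1}\}=E\{J'V-J\mu\}\le E\{J(V-\mu)\}\le\frac1{\sqrt n}.$$

Thus $P[J'\ne J]\le a/(b\sqrt{n+1})$ with $a=\sqrt2$, where [1] gives $a<8$.
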